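# Order-Optimal Caching and Spectrum Partitioning for Bounded Delay at Every Device of a Clustered D2D Network with Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delay of clustered device-to-device (D2D) caching networks is usually computed from a spatially averaged service rate. In a static network, however, the average delay is finite only if almost all individual queues are stable. We determine, up to a constant factor, the cache size needed to stabilize every queue. In our model, every device both requests and caches files, and popularity may differ between clusters. Caches are static and hold whole files. Delivery is unicast at a fixed signal-to-interference threshold, under power-law path loss and Rayleigh fading. A central controller sets the powers, with no peak limit and no knowledge of the fading. For request rates below a constant, the required cache size is of order $1+\Gamma$, where $\Gamma$ is the value of a convex spectrum partitioning program. With this much memory and no noise, a one-hop scheme gives every device a constant mean delay on *every* infinite, locally finite planar layout. On a Thomas cluster process, the scheme also tolerates noise with finite power per unit area. Conversely, on that process, caches smaller than a constant fraction of $\Gamma$ leave a positive density of unstable queues, even with base stations and relaying. If some cluster requests more distinct files than a cache holds, then independent caching, fixed powers and cluster-restricted sharing each cause instability at every positive request rate. The constants in the memory and delay bounds depend only on the path loss exponent and the threshold, and are not optimized.

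**Index Terms**—D2D communication, clustered networks, coordinated caching, power control, queue stability, delay analysis.

## I. Introduction

Device caching lets nearby users serve one another and relieves the base stations (BSs). Real users gather in groups, and different groups want different content. Amer *et al.* [1] combined these features in a spatiotemporal model. They placed devices according to a Thomas cluster process, allowed a popularity profile for each cluster, and asked which caching and spectrum partition minimize the average service delay.

Their analysis gives each queue a service rate averaged over the geometry. A static device experiences only its own surroundings, and any positive fraction of overloaded devices makes the average delay infinite. A more basic question therefore comes first. Can any design keep all queues of a clustered network stable, and how much memory does it need? This paper answers that question up to constant factors.

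### A. State of the Art and Prior Works

Spatial randomness is known to obstruct uniform guarantees. Under random access, the mean local delay of a Poisson network can be infinite [2]. Stability analyses of static Poisson networks accordingly tolerate a fraction of unstable queues [3]. Stability of an entire infinite network has been proved on regular grids [4].

Scaling laws for caching mostly assume regular or uniformly random layouts and a common popularity law. Let $M$ be the cache size and $N_f$ the library size. For heavy-tailed popularity and small outage, one-hop delivery gives a per-user throughput of order $M/N_f$ in the protocol model [5] and, with equal user throughputs, in the physical model [6]. Relaying raises this to order $\sqrt{M/N_f}$ [7], [8]. Nonuniform placement is raised as an open direction in [7]. Nearest-cache selection can be far from optimal [9], and spatially correlated caching can improve the hit probability [10].

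Arbitrary layouts are studied in algorithmic link scheduling. Exponentially spaced nodes defeat uniform power [11]. Kesselheim gave a sufficient condition for a link set to admit feasible powers [12], and dynamic protocols whose latency is polylogarithmic in the network size [13]. Even optimal powers cannot always serve a minimum spanning tree at a constant rate [14], so choosing short links does not by itself give a layout-independent rate.

We know of no earlier result that gives every device of a caching network a layout-independent rate and delay in the physical model. Our contributions are as follows.

- We construct providers that are both close to their clients and lightly exposed to interference, on any infinite locally finite layout (Lemma 1). This is the main geometric step.
- We combine coordinated caching with a partition of the spectrum among file classes. For request rates below a constant, a cache of order $1+\Gamma$ then gives every device constant mean delay, given centralized power control without a peak limit (Theorem 1). The constants do not depend on the number of popularity profiles.
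- We show that this cache size is necessary on a Thomas process, for all unicast policies with static whole-file caches and no fading knowledge (Theorem 2).
- We show that three design choices of [1] each rule out stability of all queues, unless a cache can hold everything its owner requests (Theorem 3).

Section II gives the model. Section III treats provider selection and coverage, and Section IV proves the delay and stability results. Section V evaluates them for Zipf popularity, and Section VI concludes.

## II. System Model

### A. Network Model

A *layout* is an infinite, locally finite set $X\subset\mathbb R^2$ of devices. In the *Thomas network*, cluster centers form a Poisson process of density $\lambda_p>0$. Each center has a Poisson number of devices with mean $\bar n>0$, displaced by independent Gaussian vectors of covariance $\sigma^2I$, $\sigma>0$. The BSs form an independent homogeneous Poisson process. Devices and BSs are both called nodes.

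Time is slotted, and a slot carries one file over the whole band. We implement spectrum partitions by assigning slots. A link $e$ has a transmitter $u_e$, a receiver $y_e$ and a power $P_e>0$. Each node belongs to at most one link per slot.

The path loss at distance $d$ is $d^{-\alpha}$, with $\alpha>2$. Fading gains are unit-mean exponential, independent across node pairs and slots. A link succeeds when its signal-to-interference-plus-noise ratio exceeds $\theta>0$. Put
$$S_e=P_e|u_e-y_e|^{-\alpha},\qquad I_{fe}=P_f|u_f-y_e|^{-\alpha}.$$
Given the links and powers, successes are independent, with rate coverage probabilities
$$\Upsilon_e=\exp(-\theta N_0/S_e)\prod_{f\ne e}\frac1{1+\theta I_{fe}/S_e}.\tag{1}$$
As in [1], the noise power $N_0$ is zero unless stated otherwise.

### B. Content Popularity and Caching Model

There are $N_f$ files of equal size and finitely many popularity profiles $q^1,\dots,q^J$, each a probability vector on the files. We write $q^y$ for the profile of device $y$. On a general layout, profiles are assigned arbitrarily. In the Thomas network, clusters draw their profiles independently from a common distribution that gives each profile positive probability.

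Every device stores at most $M\ge1$ whole files, and BSs store the library. The placement may depend on all locations and profiles, but it does not change over time. Unlike in [1], each device is both a client and a provider, and may use its own cache.

### C. Content Request and Delivery Model

The network starts empty. At the start of each slot, independently across devices and slots, device $y$ issues one request with probability $\zeta\in(0,1]$. The file is drawn from $q^y$.

A file in the device's own cache is delivered with zero delay. Otherwise, a copy must travel from a cache or a BS along one or more successful links. Each transmission serves one request, so there is no multicasting or coding across requests.

A *policy* chooses links and powers from the layout, profiles, caches and history. It may be centralized and randomized, but it does not see the current fading.

### D. Stability, Delay, and the Partitioning Program

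The delay of a request counts the slots from arrival to delivery, inclusive. Let $Q_y(t)$ be the number of undelivered requests of $y$ after slot $t$. Queueing expectations are conditional on the layout, profiles and caches.

Device $y$ is *stable* if $\mathbb EQ_y(t)/t\to0$. Since $k$ pending requests of one device have total delay at least $k^2/2$, an unstable device has unbounded time-averaged mean delay.

Our results are expressed through
$$\boxed{\;\Gamma(\zeta)=\min_{\tau_i\ge0,\ \sum_i\tau_i=1}\ \max_{1\le c\le J}\ \sum_{i=1}^{N_f}\frac{\zeta q_i^c}{\zeta q_i^c+\tau_i}\;}\tag{2}$$
where a term with $q_i^c=0$ is zero. This is a convex program. One can read $\tau_i$ as the spectrum share of file $i$, and the summand as the memory that a device of profile $c$ contributes to that file.

## III. Rate Coverage Probability

### A. Provider Selection

Fix a layout and device *masses* $\mu:X\to(0,1/2]$ with $\inf\mu>0$. Later, the mass of a device will bound its demand and measure the memory it contributes.

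Let $r(y)>0$ be the least radius for which the closed ball around $y$ has mass at least one. The open ball of that radius has mass less than one. Define
$$w(x,z)=\Big(1+\frac{|x-z|}{r(z)}\Big)^{-\alpha},\qquad \Psi(x,L)=\sum_{z:\ r(z)\le L}\mu(z)\,w(x,z).$$
The load $\Psi(x,L)$ measures how strongly traffic at scales up to $L$ conflicts with a link ending at $x$. It can be arbitrarily large when $x$ is surrounded by groups of devices at many scales. Such providers can always be avoided.

**Lemma 1.** *There is a constant $C=C(\alpha)\ge1$ with the following property. There exist pairwise disjoint finite sets of devices, called stores, each of mass at least one, such that every device $y$ can be assigned a store $\mathcal S(y)$ satisfying*
$$|x-y|\le6r(y),\qquad\Psi(x,r(y))\le C\qquad\text{for all }x\in\mathcal S(y)\cup\{y\}.\tag{3}$$

*Proof:* See Appendix A. ∎

### B. D2D Coverage Probability

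Consider pending requests $e$ with clients $y_e$ and providers $u_e\in\mathcal S(y_e)\setminus\{y_e\}$. Order them by increasing $r(y_e)$, breaking ties by a fixed enumeration of devices and then by arrival time. Denote this order by $\prec$. Define
$$a_e(z)=\tfrac12\big[w(u_e,z)+w(y_e,z)\big]\,\mathbf 1\{r(z)\le r(y_e)\}.$$
By (3),
$$0\le a_e\le1,\qquad a_e(y_e)\ge\tfrac12,\qquad\sum_z\mu(z)a_e(z)\le C.\tag{4}$$

Set $\eta=4(1+\theta)$ and $\omega=(16\cdot36^\alpha\eta^2)^{-1}$. A set $A$ of pending requests is *admissible* if, for every pending $e$,
$$\sum_{f\in A,\ f\prec e}a_e(y_f)\ \begin{cases}\le\omega,&e\in A,\\ \ge\omega,&e\notin A.\end{cases}\tag{5}$$
With finitely many requests, one greedy pass in the order $\prec$ produces such a set.

**Lemma 2.** *If each device has finitely many pending requests, an admissible set exists. The links of any admissible set are node-disjoint, and they can be given powers for which every $\Upsilon_e\ge1/2$.*

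*Proof:* See Appendix B, which adapts the power assignment of [12]. ∎

### C. Coverage Limits in the Thomas Network

Our converses use exponentially spaced devices, as in [11]. A *chain* with center $o$ and pattern $(c_1,\dots,c_n)$ consists of devices $x_1,\dots,x_n$ from distinct clusters such that:

- $x_j$ has profile $q^{c_j}$, and $4^j\le|x_j-o|\le2\cdot4^j$;
- no other node lies within distance $4^{n+1}$ of $o$.

*Cut $j$* separates $\{x_1,\dots,x_j\}$ from all other nodes. Put $\kappa=1+3^\alpha/\theta$.

**Lemma 3.** *In the Thomas network, almost surely, every pattern occurs in a family of disjoint chains of positive spatial density. For any chain, policy and $N_0\ge0$, the following hold in each slot.*

*(a) The expected number of successful links crossing a given cut in a given direction is at most $\kappa$.*

*(b) If the ratio of any two powers is at most $K$, the expected number of successful links with receivers in the chain is at most $1+4^\alpha K/\theta$.*

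*Proof:* See Appendix C. ∎

## IV. Delay Analysis and Minimization

### A. Service Delay of One File Class

Define
$$\gamma=\frac{\omega}{16},\qquad\nu=\frac{\omega^2}{384\,C},\qquad\varepsilon=\frac{\nu}{160},\qquad D_0=\frac{288}{\gamma}.$$
These constants depend only on $\alpha$ and $\theta$.

**Lemma 4.** *Suppose that every $T$-th slot is reserved for one class of requests and is scheduled by Lemma 2. Suppose that the provider of a request is determined by its client and file. If each device $z$ issues at most $\nu\mu(z)$ requests of this class per $T$ slots on average, then, conditional on the arrival and file of any such request,*
$$\mathbb P(\text{delay}>xT)\le3\exp(-\gamma x),\qquad x=0,1,2,\dots$$

*Proof:* See Appendix D. ∎

### B. Joint Caching and Spectrum Partitioning

**Theorem 1.** *Let $N_0=0$, $\zeta\le\varepsilon$ and $M\ge2\Gamma(\zeta)/\varepsilon$. For every layout and every assignment of profiles, there are a placement and a one-hop D2D policy under which a request of any device, issued in any slot, has mean delay at most $D_0$. Moreover, $\mathbb EQ_y(t)\le\zeta D_0$ for all $y$ and $t$.*

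*Proof:* Let $\tau$ attain (2).

*1) Private files.* Device $y$ stores the set $\mathcal H_y=\{i:q_i^y>0,\ \zeta q_i^y\ge\tau_i\}$. Since $\min(1,v)\le2v/(1+v)$,
$$|\mathcal H_y|+\sum_{i\notin\mathcal H_y,\ q^y_i>0}\frac{\zeta q_i^y}{\tau_i}\le2\Gamma(\zeta)\le\varepsilon M.\tag{6}$$
A file with $\tau_i=0$ is stored by every device that requests it.

*2) Classes.* Put a file with $\tau_i>0$ in class $\mathcal F_k$, where $k\ge0$ is the least integer with $2^k\ge\zeta/(\varepsilon M\tau_i)$. Only the finitely many nonempty classes are used. Let $p_k(y)=\sum_{i\in\mathcal F_k\setminus\mathcal H_y}q_i^y$. Minimality of $k$ gives $2^k\le1+2\zeta/(\varepsilon M\tau_i)$, so (6) yields
$$\sum_k2^kp_k(y)\le3.\tag{7}$$

*3) Spectrum.* Define the shares
$$s_k=\frac12\sum_{i\in\mathcal F_k}\tau_i+\frac{2^{-k/2}}8.$$
They sum to less than one. Let $T_k$ be the power of two in $[1/s_k,2/s_k)$. By Kraft's inequality, applied to the low-order binary digits of the slot number, there are disjoint arithmetic progressions with periods $T_k$. Reserve the $k$-th progression for class $k$.

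*4) Shared files.* For each class, apply Lemma 1 with the masses
$$\mu_k(y)=\frac{\zeta\,\big(p_k(y)+4^{-k}\big)}{80\,\varepsilon s_k}.$$
These are bounded away from zero. They are at most $1/2$, because $p_k(y)+4^{-k}\le4\cdot2^{-k}$, $s_k\ge2^{-k/2}/8$ and $\zeta\le\varepsilon$.

The definition of the classes gives $|\mathcal F_k|\le2s_k\,2^k\varepsilon M/\zeta$. Hence, by (6) and (7),
$$\sum_k|\mathcal F_k|\,\mu_k(y)\le\frac M{40}\sum_k2^k\big(p_k(y)+4^{-k}\big)\le\frac M8\le M-|\mathcal H_y|.\tag{8}$$

We need a copy of each file of $\mathcal F_k$ in each class-$k$ store $\mathcal S$. First assign this copy fractionally, giving the fraction $\mu_k(y)/\mu_k(\mathcal S)\le\mu_k(y)$ to each $y\in\mathcal S$. Stores of one class are disjoint, so (8) shows that no device exceeds its free memory.

Thus Hall's condition holds between the required copies and the free cache positions. Each copy has only finitely many possible positions, in which case Hall's condition guarantees a matching even for infinite families [15]. This gives a placement of whole files.

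*5) Delivery.* Serve a class-$k$ request that misses its own cache from the copy in the client's class-$k$ store. In $T_k$ slots, device $y$ issues on average at most
$$\zeta p_k(y)T_k\le160\,\varepsilon\mu_k(y)=\nu\mu_k(y)$$
such requests, so Lemma 4 applies. Since $T_k\le16\cdot2^{k/2}$, (7) bounds the mean delay by
$$\sum_kp_k(y)\sum_{u\ge0}3\exp\big(-\gamma\lfloor u/T_k\rfloor\big)\le\frac6\gamma\sum_kp_k(y)T_k\le D_0.$$
The tail bounds are uniform in the arrival slot. Summing them over past slots gives $\mathbb EQ_y(t)\le\zeta D_0$. ∎

**Remark 1.** The spectrum partition is the same throughout the plane, although the demand is not. This works because each device offers memory to a class in proportion to the mass that bounds its demand. A region with heavy demand for a class therefore has room for correspondingly many copies.

The scheme has no peak power limit, but its average power is finite.

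**Proposition 1.** *In the Thomas network, Theorem 1 also holds almost surely when $N_0>0$. There is a deterministic $K'<\infty$, depending on the model parameters, such that, for all sufficiently large $R$ and in every slot, the links with receivers within distance $R$ of the origin use total power at most $K'R^2$.*

*Proof:* See Appendix E. ∎

### C. Necessary Cache Size

**Theorem 2.** *Let $N_0\ge0$ and $\Gamma(\zeta)>1296\,\kappa M$. In the Thomas network, almost surely, every placement and every policy leave a set of unstable devices of positive lower density. This includes policies that use BSs and multihop relaying.*

*Proof:* We construct a pattern whose chains always contain an unstable device. Lemma 3 then gives the density statement.

*1) A difficult mixture.* For a probability vector $\pi$ on the profiles, put
$$F_i(\tau,\pi)=\sum_c\pi_c\frac{\zeta q_i^c}{\zeta q_i^c+\tau_i}.$$
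The sum $\sum_iF_i$ is continuous, convex in $\tau$ and linear in $\pi$. By the minimax theorem, some $\pi^*$ makes it at least $\Gamma(\zeta)$ for every $\tau$. Choose a rational probability vector $\pi\ge\pi^*/2$. Then
$$\sum_iF_i(\tau,\pi)\ge\Gamma(\zeta)/2\qquad\text{for every }\tau.\tag{9}$$

Take a finite alphabet in which a fraction $\pi_c$ of the letters is labelled $c$, and a power of two $\ell\ge N_f$. Concatenate all words of length $\ell$, and let $(c_1,\dots,c_n)$ be the resulting labels. For any power of two $\rho\le\ell$, divide this pattern into consecutive blocks of length $\rho$. A uniformly chosen block has independent labels with law $\pi$.

*2) The cut bound.* Suppose that all devices of a chain with this pattern are stable. Give $x_j$ position $j$. Give all outside nodes position $n+1$, and regard that position as holding every file. Let $d_i(j)\le n$ be the distance from $j$ to the nearest position holding file $i$, and put
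$$\Delta_i=\frac1n\sum_{j=1}^nq_i^{c_j}d_i(j).$$

Delivering file $i$ to $x_j$ takes at least $d_i(j)$ cut crossings, where a link counts once for each cut it crosses. Lemma 3(a), summed over $n$ cuts, two directions and $t$ slots, gives
$$\zeta tn\sum_i\Delta_i\le2\kappa nt+n\sum_j\mathbb EQ_{x_j}(t).$$
Stability therefore implies
$$\zeta\sum_i\Delta_i\le2\kappa.\tag{10}$$

*3) From the placement to a partition.* Let $m_i$ be the number of positions holding file $i$, including $n+1$. Put $b_i=m_i/n+1/N_f$. Then $\sum_ib_i\le M+2\le3M$. Hence $\tau_i=b_i/\sum_hb_h$ satisfies $\tau_i\ge b_i/(3M)$. We claim that
$$F_i(\tau,\pi)\le24b_i+288M\zeta\Delta_i.\tag{11}$$

If $b_i>1/24$, this follows from $F_i\le1$. Otherwise, choose a power of two $\rho$ with
$$\frac1{48b_i}<\rho\le\frac1{24b_i}.$$
Then $1\le\rho\le\ell$. Call a block of length $\rho$ *near* if it or an adjacent block holds file $i$. The last block counts as near. The fraction of near blocks is at most $3\rho b_i\le1/8$. In every other block, $d_i(j)\ge\rho$.

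Let $\mathcal T$ be the set of labels that have more than half of their positions in near blocks, and let $v=\sum_{c\in\mathcal T}\pi_c$. The number $Z$ of positions of a random block with labels in $\mathcal T$ is binomial with parameters $\rho$ and $v$. By Cauchy–Schwarz,
$$(\rho v/2)^2\le\big(\mathbb E[Z\,\mathbf 1\{\text{near}\}]\big)^2\le3\rho b_i\,(\rho^2v^2+\rho v).$$
If $v>0$, this gives $v/4\le v/8+3b_i$. In all cases, $v\le24b_i$.

The labels outside $\mathcal T$ satisfy
$$\Delta_i\ge\frac\rho2\sum_{c\notin\mathcal T}\pi_cq_i^c\ge\frac1{96b_i}\sum_{c\notin\mathcal T}\pi_cq_i^c.$$
Since $F_i\le v+(\zeta/\tau_i)\sum_{c\notin\mathcal T}\pi_cq_i^c$, (11) follows.

Finally, (9)–(11) give $\Gamma(\zeta)/2\le72M+576\kappa M\le648\kappa M$, a contradiction. ∎

**Corollary 1.** *Let $\zeta\le\varepsilon$. In the Thomas network, consider the least $M\ge1$ for which all devices can be made stable, and the least $M\ge1$ for which all can be given mean delay at most $D_0$. Almost surely, both lie between*
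$$\max\Big\{1,\frac{\Gamma(\zeta)}{1296\,\kappa}\Big\}\qquad\text{and}\qquad\Big\lceil\frac{2\Gamma(\zeta)}\varepsilon\Big\rceil.$$

Thus constant delay costs only a constant factor more memory than stability. Neither bound involves $\lambda_p$, $\bar n$, $\sigma$ or the BS density.

### D. Necessity of Coordination

**Theorem 3.** *Suppose that some profile gives positive probability to more than $M$ files. Let $\zeta>0$ and $N_0\ge0$. In the Thomas network, almost surely, unstable devices have positive lower density under every design that has at least one of the following properties.*

*(a) Given the profiles, caches are drawn independently of one another and of the locations, each from a law that depends only on its device's profile.*

*(b) The ratio of any two transmit powers is bounded by a constant.*

*(c) Every delivered copy originates in the client's own cluster or at a BS.*

*Proof:* Use chains whose $n$ devices all have that profile $q$. Let $\bar q>0$ be the probability outside its $M$ most popular files.

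In case (a), some file $i$ with $q_i>0$ is absent from a cache with positive probability. By Appendix C, chains in which no device holds $i$ have positive density. Stability of such a chain requires $n\zeta q_i\le\kappa$, by Lemma 3(a) applied to cut $n$.

In case (b), the chain's devices need successful receptions at total rate at least $n\zeta\bar q$. Lemma 3(b) bounds this rate independently of $n$.

In case (c), the chain's devices belong to distinct clusters. Every cache miss must therefore be served across cut $n$, and stability requires $n\zeta\bar q\le\kappa$.

Each requirement fails for large $n$. ∎

**Remark 2.** The scheme of [1] has all three properties. Its cacheless clients meet the same obstruction, in chains that consist only of clients. The stability conditions of [1] thus describe the averaged model and cannot hold device by device. Dividing the band in frequency does not help: Lemma 3 applies in each subband, with rates proportional to its width.

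## V. Results for Zipf Popularity

### A. Common Popularity

Let $J=1$ and $\Lambda=(\sum_i\sqrt{q_i})^2$. Taking $\tau_i\propto\sqrt{q_i}$, the square-root rule familiar from content replication [16], gives $\Gamma\le\zeta\Lambda$. For any $\tau$, Cauchy–Schwarz gives $\Lambda\le(1+\zeta)\sum_iq_i/(\zeta q_i+\tau_i)$. Hence
$$\zeta\Lambda/2\le\Gamma(\zeta)\le\zeta\Lambda.$$
By Theorems 1 and 2, the supremum of the rates at which every device of the Thomas network can be stable is
$$\zeta^*=\Theta\big(\min\{1,M/\Lambda\}\big).$$
For $q_i\propto i^{-\beta}$ with fixed $\beta$, the orders as $N_f\to\infty$ are as follows.

| Exponent | $0\le\beta<1$ | $\beta=1$ | $1<\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|---|---|
| Order of $\Lambda$ | $N_f$ | $N_f/\log N_f$ | $N_f^{2-\beta}$ | $\log^2N_f$ | $1$ |

For $\beta<1$, the order $M/N_f$ of [5], [6] is therefore available to every device, on every layout, with constant mean delay and no unserved requests. The relaying gain of [7], [8] cannot be extended to all devices of the infinite Thomas network.

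### B. Cluster-Dependent Popularity

Suppose instead that the profiles are all permutations of one vector $q$, so each cluster has its own ranking. Symmetry and convexity make the uniform $\tau$ optimal, and
$$\Gamma(\zeta)=\sum_i\frac{\zeta N_fq_i}{1+\zeta N_fq_i}.$$
For Zipf popularity with $\beta<1$, this is of order $\zeta N_f$, as with a common ranking. For $\beta>1$ and $\zeta N_f\ge1$, it is of order $(\zeta N_f)^{1/\beta}$.

In particular, fix $\beta>2$ and $\zeta\le\varepsilon$. A bounded cache suffices for every library size when clusters agree on the ranking. When they rank files independently, the cache must grow like $N_f^{1/\beta}$.

## VI. Conclusion

For static whole-file caches, unicast delivery and request rates below a constant, the convex program (2) determines up to a constant factor the memory that stabilizes every queue of a Thomas network. One-hop delivery with constant mean delay attains this order. Coordinated caches, power control and sharing between clusters are all required.

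The constants are far too conservative for direct dimensioning, and the policy is centralized. The converses rest on rare configurations, so they do not limit designs that leave a small fraction of devices unserved.

## Appendix A: Proof of Lemma 1

All constants in this appendix depend only on $\alpha$.

*1) One scale.* Let $X_s=\{z:s/2<r(z)\le s\}$. A square of side $s/4$ that contains some $z\in X_s$ lies in the open ball of radius $r(z)$ around $z$, so its mass is less than one. The part of $X_s$ in a ball of radius $R$ therefore has mass at most $(8R/s+2)^2$.

For $v\ge1$, the devices of $X_s$ with $v\le1+|x-z|/s<2v$ thus contribute at most $324v^{2-\alpha}$ to $\sum_z\mu(z)w(x,z)$. Summing over $v=2^j(1+d/s)$, $j\ge0$, gives
$$\sum_{z\in X_s,\ |x-z|\ge d}\mu(z)w(x,z)\le C_0(1+d/s)^{2-\alpha}.\tag{12}$$

*2) A device's own scale.* Devices at distance less than $r(x)$ from $x$ have total mass less than one. For the others, apply (12) with $d=r(x)$ and $s=4r(x)2^{-j}$. This gives
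$$\Psi(x,4r(x))\le1+C_0\sum_{j\ge0}(1+2^{j-2})^{2-\alpha}=:C_1<\infty.\tag{13}$$

*3) Lightly loaded providers.* Fix $y$ and put $L=r(y)$. Call a device $x$ *eligible* if
$$|x-y|\le L+\sqrt{L\min\{r(x),L\}}.$$
The eligible devices lie within $2L$ of $y$, so they are finite in number. Their mass is at least one. Select them in decreasing order of $r$ until the selected mass reaches one, and call the resulting set $E(y)$. Its mass lies in $[1,2)$.

Fix $x\in E(y)$. In the sum $\Psi(x,L)$, the devices with $r(z)\le4r(x)$ contribute at most $C_1$, and those in $E(y)$ contribute at most $2$.

Any remaining device has $4r(x)<r(z)\le L$. It is ineligible, since otherwise it would have been selected before $x$. Consequently,
$$|x-z|\ge\sqrt{Lr(z)}-\sqrt{Lr(x)}\ge\tfrac12\sqrt{Lr(z)}.$$
For $z\in X_s$ with $s=L2^{-j}$, this distance is at least $s2^{j/2}/3$. By (12),
$$\Psi(x,r(y))\le C_1+2+C_0\sum_{j\ge0}\big(1+2^{j/2}/3\big)^{2-\alpha}=:C_2\qquad(x\in E(y)).\tag{14}$$

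*4) Disjoint stores.* We use the greedy packing step that is standard in data placement [17]. For a finite set of devices $z$, scan in increasing order of $r(z)$, and keep $E(z)$ if it is disjoint from all sets already kept. For every scanned $y$, the set $E(y)$ then meets a kept set $E(z)$ with $r(z)\le r(y)$.

Any such $z$ lies within $4r(y)$ of $y$, so there are finitely many candidates. Exhaust $X$ by finite sets and take a diagonal subsequence. This gives a disjoint family with the same property for all $y\in X$. Its members are the stores, and we set $\mathcal S(y)=E(z)$.

Choose $x_0\in E(y)\cap E(z)$ and let $x\in E(z)$. Then $|x-x_0|\le4r(z)$, so $|x-y|\le6r(y)$. For any device $v$ with $r(v)>r(z)$,
$$r(v)+|x_0-v|\le5\big(r(v)+|x-v|\big),$$
and hence $w(x,v)\le5^\alpha w(x_0,v)$. Two applications of (14) give
$$\Psi(x,r(y))\le\Psi(x,r(z))+5^\alpha\Psi(x_0,r(y))\le(1+5^\alpha)C_2=:C.$$
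The bound for $x=y$ follows from (13). ∎

## Appendix B: Proof of Lemma 2

*1) Existence.* Run the greedy rule on finite sets that exhaust the pending requests. Since $\omega<1/2$, each output has at most one request per client. Take a pointwise convergent subsequence of outputs.

The sums in (5), indexed by clients, are dominated by $\sum_za_e(z)\le C/\inf\mu<\infty$. Both inequalities therefore pass to the limit.

*2) Separation.* Let $A$ be admissible. Put $L_e=6r(y_e)\ge|u_e-y_e|$, and let $d(e,f)$ be the least distance between an endpoint of $e$ and an endpoint of $f$.

Suppose $f\prec e$ in $A$, and let $x$ be an endpoint of $e$. By (5), $w(x,y_f)\le2\omega\le36^{-\alpha}$, so $|x-y_f|\ge35r(y_f)$. For either endpoint $v$ of $f$,
$$|x-v|\ge|x-y_f|-6r(y_f)\ge\tfrac12\big(r(y_f)+|x-y_f|\big).$$
Thus $d(e,f)\ge L_f$, and the links are node-disjoint. Moreover,
$$\sum_{f\in A,\ f\prec e}\Big(\frac{L_f}{d(e,f)}\Big)^\alpha\le2\cdot12^\alpha\omega=\frac1{8\cdot3^\alpha\eta^2}=:\delta.\tag{15}$$

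*3) Finite subsets.* On a finite subset of $A$, follow [12] and define, from the last request to the first,
$$P_e=\eta L_e^\alpha(1+I_e^+),\qquad I_e^+=\sum_{h\succ e}I_{he}.\tag{16}$$
Then $1+I_e^+\le S_e/\eta$. Let $I_e^-=\sum_{f\prec e}I_{fe}$. Substituting (16) for $P_f$ and using (15) gives
$$I_e^-\le\eta\delta+\eta\sum_hP_h\sum_{f\prec e,\ f\prec h}\frac{L_f^\alpha}{|u_f-y_e|^\alpha\,|u_h-y_f|^\alpha}.$$

Both distances in the denominator are at least $L_f$. By the triangle inequality, the larger is at least $|u_h-y_e|/3$. Applying (15) to $e$ and to $h$ bounds the inner sum by $2\cdot3^\alpha\delta\,|u_h-y_e|^{-\alpha}$. Since $2\cdot3^\alpha\eta\delta=1/(4\eta)$,
$$I_e^-\le\frac{1+I_e^++S_e+I_e^-}{4\eta}\le\frac{2S_e+I_e^-}{4\eta}.$$
Hence $I_e^-\le S_e/\eta$, and
$$1+\sum_{f\ne e}I_{fe}\le\frac{2S_e}\eta\le\frac{S_e}{2\theta}.\tag{17}$$

*4) Infinite sets.* Exhaust $A$ by finite subsets that contain a fixed $e_0$. Drop the term $1$ in (17), and rescale so that $P_{e_0}=1$. The inequalities for $e_0$ and $f$ confine $P_f$ to a compact subinterval of $(0,\infty)$ that does not depend on the subset.

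A diagonal subsequence and Fatou's lemma give powers on $A$ with $\sum_{f\ne e}I_{fe}\le S_e/(2\theta)$. By (1), $\Upsilon_e\ge\exp(-1/2)>1/2$.

In each slot, the admissible sets and the normalized feasible powers form nonempty compact sets described by Borel conditions. A Borel relation with nonempty compact sections has a Borel selector [18, Thm. 18.18], so these choices define a measurable policy. ∎

## Appendix C: Proof of Lemma 3

Fix a pattern and a center. Condition on the cluster centers and their profiles, and select $n$ distinct clusters with the required profiles. The clusters are then independent Poisson processes with everywhere positive intensities. Their total intensity in the ball of radius $4^{n+1}$ is almost surely finite.

With positive probability, the $j$-th selected cluster has exactly one device in this ball, located in the $j$-th annulus, and the ball contains no other node. If caches are drawn as in Theorem 3(a), we may also prescribe any cache contents of positive probability.

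An independently marked Poisson cluster process is mixing [19, Ch. 12], also jointly with the independent BS process. Apply the ergodic theorem along a lattice of centers whose balls are disjoint. This gives positive density. There are countably many patterns, so the statement holds for all of them at once.

For the remaining claims, take $o=0$ and condition on the links and powers.

*(a)* A node $v$ inside a cut and a node $z$ outside it satisfy $|z|/2\le|z-v|\le3|z|/2$. Order the inward links by decreasing $P_e|u_e|^{-\alpha}$. If $f$ precedes $e$, then $I_{fe}/S_e\ge3^{-\alpha}$. By (1), the $m$-th link succeeds with probability at most $(1+\theta3^{-\alpha})^{-(m-1)}$. These bounds sum to at most $\kappa$. For outward links, order by decreasing $P_e$ and argue in the same way.

*(b)* The norm of a chain device and that of any other node differ by a factor of at least two. Hence a link with its receiver in the chain has $|u_e-y_e|\ge\frac12\max\{|u_e|,|y_e|\}$. Order these links by increasing $|u_e|$. If $f$ precedes $e$, then
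$$|u_f-y_e|\le|u_e|+|y_e|\le4|u_e-y_e|.$$
Thus $I_{fe}/S_e\ge4^{-\alpha}/K$, and the same geometric sum proves the claim. ∎

## Appendix D: Proof of Lemma 4

Number the reserved slots $1,2,\dots$. Batch $n$ consists of the requests that first become available in reserved slot $n$. Let $D_e$ count the reserved slots up to and including the delivery of $e$. The delay is at most $TD_e$, so it suffices to prove
$$\mathbb P(D_e>x)\le3\exp(-\gamma x)\quad\text{for all integers }x\ge0.$$
We use induction on the batch number. The case $x=0$ is trivial.

Condition on the arrival and file of a request $e$ in batch $n$, and fix $x\ge1$. Give each request $f$ the weight $a_e(y_f)$. By (4), the expected weight of a batch, excluding $e$, is at most $m:=\nu C=\omega^2/384$. Define:

- $U$, the total weight of transmissions in reserved slots $n,\dots,n+x-1$;
- $V$, the total weight of the successful ones;
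- $Y$, the weight of all requests other than $e$ in batches $n-x,\dots,n+x-1$;
- $Y'$, the weight of requests from earlier batches that are still pending after reserved slot $n-1$.

Batches with nonpositive indices are empty. On $\{D_e>x\}$, (4) and (5) show that each of the $x$ slots carries weight at least $\omega$. On this event, therefore,
$$U\ge\omega x,\qquad V\le Y+Y'.\tag{18}$$

*Fading.* If $B$ is a Bernoulli variable with mean at least $1/2$ and $0\le a\le1$, then
$$\mathbb E\exp(-aB)\le\exp(-a/2)\cosh(a/2)\le\exp(-3a/8).$$
Successes within a slot are conditionally independent, and the total transmitted weight is bounded. Conditioning slot by slot gives $\mathbb E\exp(3U/8-V)\le1$. Hence
$$\mathbb P(3U/8-V\ge\omega x/8)\le\exp(-\gamma x).\tag{19}$$

*Recent requests.* The variable $Y$ is a sum of independent Bernoulli variables with weights in $[0,1]$, and $\mathbb EY\le2mx$. Thus $\mathbb E\exp(Y)\le\exp(4mx)$. Since $4m\le\omega/16$,
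$$\mathbb P(Y\ge\omega x/8)\le\exp(-\gamma x).\tag{20}$$

*Old requests.* A request $f$ of batch $n-j$, with $j>x$, contributes to $Y'$ only if $D_f>j$. This event is decided before $e$ arrives, so conditioning on $e$ does not affect it. The induction hypothesis gives
$$\mathbb EY'\le m\sum_{j>x}3\exp(-\gamma j)\le\frac{3m}\gamma\exp(-\gamma x).$$
For $n=1$, simply $Y'=0$. By Markov's inequality,
$$\mathbb P(Y'\ge\omega x/8)\le\frac{24m}{\gamma\omega}\exp(-\gamma x)=\exp(-\gamma x).\tag{21}$$

If (18) holds, at least one of the events in (19)–(21) occurs. A union bound completes the induction. ∎

## Appendix E: Proof of Proposition 1

Scale the powers so that $N_0=1$. Only step 4 of Appendix B needs to change. Fix a class, and define
$$\phi(y)=(R+|y|)^{-\alpha},\qquad G(R)=\sum_{y\in X}\phi(y)\,(6r(y))^\alpha.$$

The masses have a deterministic positive lower bound. Hence $r(y)$ is at most the distance $r^*(y)$ to the $g$-th nearest device, for a fixed $g$. Selecting a uniformly random device from each nonempty cluster gives a homogeneous Poisson process. Under the Palm law, the network contains a copy of the stationary network [19, Ch. 13]. It follows that $r^*$ has finite Palm moments of all orders.

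By the ergodic theorem, $\sum_{|y|\le R}r^*(y)^\alpha\le K_1R^2$ for all large $R$, with $K_1$ deterministic. Summing over dyadic annuli gives $G(R)\le K_2R^{2-\alpha}$ for all large $R$, with $K_2$ deterministic.

Take $R$ so large that $4^\alpha\eta G(R)\le1/4$. Then $6r(y)\le(R+|y|)/4$ for every $y$. For the powers (16) on a finite subset of an admissible set, put $H=\sum_e\phi(y_e)P_e$. Then
$$H\le\eta G(R)+\eta\sum_hP_h\sum_{e\prec h}\phi(y_e)\Big(\frac{L_e}{|u_h-y_e|}\Big)^\alpha.$$

In the inner sum, the terms with $R+|y_e|\ge(R+|y_h|)/2$ total at most $2^\alpha\delta\,\phi(y_h)$, by (15). The other terms have $|u_h-y_e|\ge(R+|y_h|)/4$, so they total at most $4^\alpha G(R)\phi(y_h)$. Since $2^\alpha\eta\delta\le1/4$, we obtain $H\le\eta G(R)+H/2$, and so $H\le2\eta G(R)$.

The powers (16) increase as links are added. They therefore have finite limits along an exhaustion of the admissible set, and the limits satisfy (17). By (1), $\Upsilon_e\ge1/2$, so the proof of Theorem 1 applies. Finally,
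$$\sum_{|y_e|\le R}P_e\le(2R)^\alpha\cdot2\eta G(R)\le2^{\alpha+1}\eta K_2R^2.$$
This bound does not depend on the admissible set, and there are finitely many classes. ∎
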